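\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\whp}{\textit{whp}}
\newcommand{\p}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\M}[1]{$\mathcal{F}_{\mathit{#1}}$}
\newcommand{\daks}{\textsc{daks}}
\newcommand{\dakst}{\textsc{daks}$_{t,n}$}
\newcommand{\cH}{\mathfrak{H}}
\newcommand{\cK}{\mathfrak{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\profess}{\textsf{profess}}
\newcommand{\share}{\textsf{share}}

\begin{document}

\title{Technical Report: A Short Analysis of Decentralized\\
Network Supercomputing with Undependable Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized network supercomputing, $n$ processors must learn the results of
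$t\ge n$ independent tasks without a master, although processors may crash and may
compute wrong results. Davtyan, Konwar, Russell, and Shvartsman gave a randomized
synchronous algorithm for this problem, and analyzed it separately for polynomially
many and for poly-logarithmically many surviving processors. This paper gives one
short proof of both of their main theorems. We use their algorithm and their model:
communication is reliable, the adversary is oblivious, the average error probability
of the live processors stays below $\frac12$ by a constant, and a chunk of about
$t/n$ tasks is treated as a single task. We show that if $m\ge1$ processors survive,
then with high probability they all halt with the correct results in time
$O(\frac tm\log n)$, with work $O(t\log n)$ and $O(n\log n)$ messages. This also
removes a factor $\log\log n$ from the first theorem, and replaces a factor
$n^\varepsilon$ by $\log n$ in the second. The proof follows the gossip backward in
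time and counts the results that a processor misses. The only outside result it
needs is the Chernoff bound.
\end{abstract}

\section{Introduction}\label{intro}

Volunteer computing platforms distribute large collections of tasks among machines
that cannot be fully trusted. Some machines leave in the middle of a computation, and
others report wrong answers. A reliable master can cope with this by replicating each
task and taking a vote. When there is no master, the workers themselves must collect
the votes and decide when to stop.

Algorithm \daks{} of Davtyan, Konwar, Russell, and Shvartsman~\cite{DKRS} does this by
gossip. Let $P$ be the set of $n$ processors and $F$ the set of those that crash. The
main results of~\cite{DKRS}, Theorems~3 and~6 there, state that with high probability
(\whp{}) the algorithm computes $t\ge n$ tasks correctly, at the costs shown in the
first two rows below.

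\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l|l|l}
 & $|P-F|$ & time & work & messages\\ \hline
\cite[Thm.~3]{DKRS} & $\Omega(n^\varepsilon)$ &
 $O(\frac{t}{n^\varepsilon}\log n\log\log n)$ & $O(t\log n\log\log n)$ &
 $O(n\log n\log\log n)$\\
\cite[Thm.~6]{DKRS} & $\Omega(\log^c n)$ & $O(t)$ & $O(tn^\varepsilon)$ &
 $O(n^{1+\varepsilon})$\\
Theorem~\ref{thm:main} & $m\ge1$ & $O(\frac tm\log n)$ & $O(t\log n)$ & $O(n\log n)$
\end{tabular}
\end{center}

\noindent
Here $0<\varepsilon<1$ and $c\ge1$ are constants. Our aim is a simpler proof of these
two theorems. We obtain it by proving the third row, which implies the other two.

\medskip

\p{Contributions.}
We work in the synchronous model of~\cite{DKRS}, restated in Section~\ref{model}.
Crashes are scheduled in advance, and in every round the average error probability of
the live processors is at most $\frac12-\zeta$ for a constant $\zeta>0$. For $t>n$ the
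error probabilities refer to whole chunks of tasks; Section~\ref{sec:conventions}
also treats errors in individual tasks when $t$ is polynomial in $n$. The proof has
three parts, which we describe for $t=n$.

\begin{itemize}
\item[{\bf 1.}]
We do not follow individual results as they spread. Instead we fix a recipient and
count the results that do \emph{not} reach it. Seen backward in time, the set of
processors that can inform the recipient only grows, whatever the crashes are. A single
estimate on this set shows that uniform gossip misses $O(n\log n)$ results \whp{},
however long it runs (Lemma~\ref{lem:missed}). No division into epochs or growth
phases is needed.

\item[{\bf 2.}]
Since few results are missed, \whp{} the processors stop performing tasks when the
number of executions per task is only slightly above the threshold for voting. The
wrong results for a task in the \emph{whole system} then number less than half of that
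threshold. So every vote is correct, whichever results it uses
(Theorem~\ref{thm:correct}).

\item[{\bf 3.}]
A balls-into-bins count bounds the cost of termination, as in~\cite{DKRS}. The same
count shows that \whp{} no processor halts while another still needs its messages
(Lemma~\ref{lem:profess}).
\end{itemize}

\p{Prior work.}
The algorithm and the two adversarial models are due to Davtyan et al.~\cite{DKRS},
and theirs is the only proof of these theorems that we know. It divides an execution
into epochs according to the number of live processors. The epoch with linearly many
is handled by the earlier analysis of Davtyan, Konwar, and Shvartsman~\cite{DKS11}.
For $n^\varepsilon$ survivors, a result is followed through three phases: up to
$\log^3n$ informed processors, then up to three fifths of the survivors, and then by
coupon collecting. For poly-logarithmically many survivors there is a separate
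computation with a sum of geometric variables. Two auxiliary algorithms appear along
the way. We use none of these lemmas, but Lemma~\ref{lem:profess} extends the counting
argument of~\cite[Lemma~2]{DKRS}. The factors $\log\log n$ and $n^\varepsilon$ also
appear in the related work on estimating the reliability of workers~\cite{DKS14}.
Recent papers on other models include Fischer and Gelles~\cite{FG26}, on task
completion under crashes, and Augustine et al.~\cite{AHKSW26}, on adversarial workers
directed by a supervisor.

The two tools in Lemma~\ref{lem:missed} come from the study of rumor spreading.
Reversal of time is standard there; see Chierichetti, Lattanzi, and
Panconesi~\cite{CLP10} and the Reversal Lemma of Censor-Hillel et al.~\cite{CHKM12}.
Mosk-Aoyama and Shah~\cite{MS08} used a supermartingale built from the reciprocal of
the number of informed nodes. Also close in spirit is the work on the age of gossip:
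Yates~\cite{Yates21} obtains logarithmic average age in the complete graph by a
recursion over sets of nodes, and Maranzatto and Michelen~\cite{MM24} express age as a
first passage time in the reversed graph. What we add is to run the supermartingale on
the number of missed results instead of on elapsed time. This is what makes the bound
independent of the crash schedule.

\p{Document structure.}
Section~\ref{model} fixes the model, and Section~\ref{algorithm} recalls the
algorithm. Section~\ref{analysis} contains the proof. Section~\ref{conclusion} has
closing remarks.

\section{Model of Computation and Definitions}\label{model}

\p{System model.}
The processors $P=[n]$, $n\ge2$, form a complete network with reliable links. They
operate in synchronous \emph{rounds} $1,2,\dots$, each consisting of a \emph{Send}, a
\emph{Receive}, and a \emph{Compute} stage. A message arrives in the round in which it
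is sent. As in~\cite{DKRS}, the cost of local bookkeeping is neglected. We write
$\lambda=\lceil\log_2n\rceil$, so that $e^{-\lambda}\le1/n$.

\p{Tasks.}
There are $t\ge n$ independent tasks. Each has one correct result, takes constant time
on any processor, and may be performed repeatedly. Every processor that does not crash
must learn all the results.

\p{Models of adversity.}
The adversary is \emph{oblivious}. Before the execution it chooses an error
probability $p_i$ for each processor $i$, the set $F\ne P$ of processors to crash, and
the moment of each crash. Whenever processor $i$ performs a task, the result is wrong
with probability $p_i$, independently of everything else. A crash may occur inside a
round. In particular, the messages of a multicast are sent one at a time, and a crash
may cut the multicast short. Apart from these failures, processors follow the
algorithm.

A processor is \emph{live} until it crashes, whether or not it has halted. Let $L_r$
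be the set of processors that are live at the end of round $r$. These sets are fixed
in advance, and
\[
P=L_0\supseteq L_1\supseteq L_2\supseteq\dots\supseteq P-F .
\]
We put $m=|P-F|\ge1$. For a constant $\zeta\in(0,\frac12]$, the adversary must satisfy
\begin{equation}\label{eq:avg}
\sum_{i\in L_r}p_i\le\Big(\frac12-\zeta\Big)|L_r|\qquad\text{for every }r .
\end{equation}
This is the assumption of~\cite{DKRS}: it is imposed at all points of the computation
in the introduction of that paper, and is used in this form in the proof of its
Theorem~1. The two models of~\cite{DKRS} add a lower bound on $m$.
\begin{description}
\item[Model \M{fp}:] $m=\Omega(n^\varepsilon)$ for a constant $\varepsilon\in(0,1)$.
\item[Model \M{pl}:] $m=\Omega(\log^cn)$ for a constant $c\ge1$.
\end{description}

\p{Measures of efficiency.}
\emph{Time} is counted until every processor has halted or crashed. \emph{Work} is the
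total number of steps that processors take before halting or crashing. \emph{Message}
complexity counts point-to-point messages. An event holds \whp{} if it fails with
probability $O(n^{-\alpha})$ for a constant $\alpha>0$; all our statements hold with
$\alpha=1$.

\section{Algorithm Description}\label{algorithm}

Figure~\ref{fig:alg} restates algorithm \daks{} of~\cite{DKRS} for $t=n$. It has two
compile-time constants, $\cH$ and $\cK$.

\begin{figure}[t]
\hrule\medskip
\small
\begin{tabbing}
\quad\=\qquad\=\emph{Compute:}\quad\=\qquad\=\qquad\=\kill
\>Initially $i$ is a worker, $\ell=0$, and $R_i[x]=\emptyset$ for every task $x\in[n]$.\\[3pt]
\>{\bf for} $r=1,2,\dots$ {\bf do}\\
\>\>\emph{Send:}\>{\bf if} $i$ is a worker {\bf then}\\
\>\>\>\>send $\langle\share,R_i\rangle$ to one random processor\\
\>\>\>{\bf else}\\
\>\>\>\>send $\langle\profess,R_i\rangle$ to $2^\ell\lambda$ random processors; $\ell\gets\ell+1$\\[3pt]
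\>\>\emph{Receive:}\>add all triples in the received arrays to the corresponding entries of $R_i$\\[3pt]
\>\>\emph{Compute:}\>{\bf if} $i$ is a worker {\bf then}\\
\>\>\>\>perform a random task $x$, obtaining $v$, and add $\langle v,i,r\rangle$ to $R_i[x]$\\
\>\>\>\>{\bf if} every entry of $R_i$ has at least $\cK\lambda$ triples {\bf then}\\
\>\>\>\>\>for every $x$, set $\mathit{Results}_i[x]$ to a most frequent value in $R_i[x]$\\
\>\>\>\>\>become enlightened\\[3pt]
\>\>{\bf if} at least $\cH\lambda$ \profess{} messages have been received so far {\bf then halt}
\end{tabbing}
\hrule
\caption{Algorithm \daks{} of~\cite{DKRS} at processor $i$. Random choices are uniform
and independent.}
\label{fig:alg}
\end{figure}

\p{Local knowledge and state.}
Processor $i$ keeps in $R_i[x]$ the results it knows for task $x$. A result is a
\emph{triple} $\langle v,j,s\rangle$, recording that processor $j$ obtained the value
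$v$ in round $s$. Different executions of a task thus give different triples. Triples
are never discarded.

\p{Control flow.}
A processor is first a \emph{worker}, which performs tasks and gossips. Once it holds
$\cK\lambda$ triples for every task, it takes its votes and is \emph{enlightened} from
then on. It then sends multicasts that double in size each round. Their destinations
are drawn with replacement and, as in the analysis in~\cite{DKRS}, each draw counts as
a message. Section~\ref{sec:conventions} shows that repeated destinations may also be
merged.

\p{Reaching termination.}
A processor halts after receiving $\cH\lambda$ \profess{} messages. Each such message
carries at least $\cK\lambda$ triples for every task. Hence \emph{a processor in $L_r$
that receives a \profess{} message in round $r$ is enlightened by the end of that
round.}

\p{Extending the algorithm for $t\ge n$.}
Algorithm \dakst{} of~\cite{DKRS} splits the tasks evenly into $n$ chunks and runs
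\daks{} with the chunks in the role of tasks. Thus the result of a chunk performed by
processor $i$ is wrong with probability $p_i$, and a round takes time $O(t/n)$.

\section{Algorithm Analysis}\label{analysis}

Throughout, the adversary is as in Section~\ref{model}, with any $m\ge1$. We fix any
constants such that
\begin{equation}\label{eq:const}
\cH\ge32\text{ is an even integer},\qquad \cK\ge54/\zeta^2,
\end{equation}
and write $k=\cK\lambda$ for the voting threshold. Implied constants may depend on
$\cH$ and $\cK$. We take $t=n$ until Section~\ref{sec:models}.

\subsection{Foundational Lemmas}\label{sec:lemmas}

We use the following standard form of the Chernoff bound; see, e.g.,
\cite[Chapter~4]{MU05}.

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
Let $X$ be a sum of independent $0/1$ random variables, and let $0<\delta\le1$.
(i)~If $\mu\ge\E[X]$, then $\Prob[X\ge(1+\delta)\mu]\le e^{-\mu\delta^2/3}$.
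(ii)~If $0\le\mu\le\E[X]$, then $\Prob[X\le(1-\delta)\mu]\le e^{-\mu\delta^2/2}$.
\end{lemma}

The next lemma contains all that we need about termination.

\begin{lemma}\label{lem:profess}
The following hold \whp{}.
\begin{itemize}
\item[(a)] If some processor halts in round $r$, then all of $L_r$ is enlightened by
the end of round $r$.
\item[(b)] The total number of \profess{} messages is $O(n\log n)$, and every
processor executes $O(\log n)$ rounds after becoming enlightened.
\end{itemize}
\end{lemma}

\begin{proof}
List the destinations of all \profess{} messages by round, then by sender, then in the
order of sending. If the list is finite, extend it by fresh uniform draws from $P$.
Whether a message is sent is determined before its destination is drawn, so the
entries are independent and uniform. Cut the list into blocks of $N=\cH n\lambda/2$
entries. A given processor occurs in a given block $\cH\lambda/2$ times on average. By
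Lemma~\ref{lem:chernoff}, except with probability at most
$4n(e^{-\cH\lambda/6}+e^{-\cH\lambda/16})\le8/n$, every processor occurs fewer than
$\cH\lambda$ times and more than $\cH\lambda/4$ times in each of the first four
blocks. Assume this.

(a) A processor that halts in round $r$ has received at least $\cH\lambda$ \profess{}
messages, so more than $N$ have been sent. Every processor occurs in the first block.
Hence every member of $L_r$ has received a \profess{} message, and is enlightened.

(b) Every live processor has halted by the end of any round by which $4N$ \profess{}
messages have been sent. So fewer than $4N$ are sent before the last round in which
any is sent. In that round a processor sends at most $\lambda$ more \profess{}
messages than in all its earlier rounds together, because
$2^\ell\lambda=\lambda+\sum_{h=0}^{\ell-1}2^h\lambda$. The total is therefore at most
$8N+n\lambda=O(n\lambda)$. In particular $2^\ell=O(n)$ in every completed multicast,
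which gives the bound on rounds.
\end{proof}

We now make the random choices in advance. For each processor $j$ and round $s$, draw
a uniform destination $d(j,s)\in P$, a uniform task $\tau(j,s)\in[n]$, and an error
bit $\eta(j,s)$ that equals $1$ with probability $p_j$, all independently. If $j$
sends anything in round $s$, then its first message, of either type, goes to $d(j,s)$.
If $j$ performs a task in round $s$, then it performs $\tau(j,s)$, and errs exactly
when $\eta(j,s)=1$. This does not change the distribution of the execution.

For a fixed round $T$, define the set of \emph{slots}
\[
S=\{(j,s): 1\le s\le T,\ j\in L_s\}.
\]
For a fixed $i\in L_T$, define sets $B_s\subseteq L_s$ backward in time by
\[
B_T=\{i\},\qquad
B_{s-1}=B_s\cup\{j\in L_s: d(j,s)\in B_s\}\quad(s=T,\dots,1),
\]
and let $S_i=\{(j,s)\in S: j\in B_s\}$. Thus $S_i$ consists of the slots whose results
would reach $i$ by round $T$, through the messages of the slots in $S$, if all
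processors remained workers. It depends only on the crash schedule and the
destinations $d$.

The next lemma is the main step. The intuition is that, while $|B_s|=b$, each slot
outside $S_i$ adds a processor to the set with probability $b/n$. So about
$\sum_{b\le n}n/b\approx n\ln n$ slots should be missed.

\begin{lemma}\label{lem:missed}
For every fixed $T$ and $i\in L_T$, we have
$\Prob\big[\,|S-S_i|\ge9n\lambda\,\big]\le n^{-2}$.
\end{lemma}

\begin{proof}
Let $b_s=|B_s|$ and $u_s=|L_s-B_s|$, so that $U=|S-S_i|=\sum_{s=1}^Tu_s$. Fix $s$ and
condition on the destinations of the rounds after $s$. These determine $B_s$, and
$b_{s-1}-b_s$ is then binomial with $u_s$ trials and success probability $b_s/n$. Put
$Z=(b_{s-1}-b_s)/b_s$ and $y=u_s/n\le1$. Writing $\E_s$ for the conditional
expectation, we have
\[
\E_s[Z]=y,\qquad \E_s[Z^2]\le y^2+y/b_s\le2y .
\]
For $z\ge0$ we have $\frac1{1+z}\le1-\frac{5z-z^2}9$, since the right side minus the
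left side equals $\frac{z(z-2)^2}{9(1+z)}$. Hence
\[
\E_s\Big[\frac{b_s}{b_{s-1}}\Big]=\E_s\Big[\frac1{1+Z}\Big]
\le1-\frac y3\le e^{-u_s/(3n)} .
\]
So $W_s=e^{u_s/(3n)}\,b_s/b_{s-1}$ satisfies $\E_s[W_s]\le1$, and $W_s$ depends only
on the destinations of rounds $s,\dots,T$. Averaging over rounds $1,2,\dots,T$ in turn
gives $\E[W_1\cdots W_T]\le1$. The product telescopes to $e^{U/(3n)}/b_0$, and
$b_0\le n$. Thus $\E[e^{U/(3n)}]\le n$, and Markov's inequality gives
$\Prob[U\ge9n\lambda]\le ne^{-3\lambda}\le n^{-2}$.
\end{proof}

\subsection{Analysis for Any Number of Crashes}\label{sec:any}

From now on, let $T$ be the first round for which $\sum_{s=1}^T|L_s|\ge(1+\zeta)kn$.
This round is determined by the crash schedule. Since $m\le|L_s|\le n$, we have
\begin{equation}\label{eq:T}
(1+\zeta)kn\le|S|\le(1+\zeta)kn+n,\qquad T\le\frac{|S|}m .
\end{equation}

\begin{lemma}\label{lem:enlightened}
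Every processor in $L_T$ is enlightened by the end of round $T$, \whp{}.
\end{lemma}

\begin{proof}
By~\eqref{eq:const} we have $9\lambda\le\zeta k/2$. So Lemma~\ref{lem:missed} shows
that, except with probability at most $1/n$, we have $|S_i|\ge(1+\zeta/2)kn$ for all
$i\in L_T$. Condition on any destinations $d$ for which this holds. The tasks
$\tau(j,s)$ remain independent and uniform. Apply Lemma~\ref{lem:chernoff}(ii) with
$\mu=(1+\zeta/2)k$ and $\delta=\zeta/3$, noting that $(1-\delta)\mu\ge k$. It shows
that a given task is assigned to fewer than $k$ slots of a given $S_i$ with
probability at most $e^{-\zeta^2k/18}\le n^{-3}$. So \whp{}, for every $i\in L_T$,
every task is assigned to at least $k$ slots of $S_i$. Assume this, and assume
Lemma~\ref{lem:profess}(a).

Suppose that some $i\in L_T$ is still a worker at the end of round $T$. By
Lemma~\ref{lem:profess}(a) nobody has halted, so for $s\le T$ every member of $L_s$
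executes round $s$ in full. We show by downward induction on $s$ that
\begin{quote}
every $j\in B_s$ is a worker at the end of round $s$, and all the triples it then
holds are held by $i$ at the end of round $T$.
\end{quote}
This is clear for $s=T$. Assume it for $s$, and let $j\in B_{s-1}$. If $j\in B_s$, the
claim follows because enlightenment is permanent and triples are never discarded.
Otherwise, in round $s$ processor $j$ sends its array to $d(j,s)\in B_s$. The
recipient is still a worker at the end of that round, so this is not a \profess{}
message. Hence $j$ was a worker at the end of round $s-1$, and its triples pass to
$d(j,s)$ and from there to $i$. This completes the induction.

It follows that, for each $(j,s)\in S_i$, processor $j$ performs task $\tau(j,s)$ in
round $s$ and $i$ obtains the triple. So $i$ holds at least $k$ triples for every task
when it makes its test in round $T$. It becomes enlightened, a contradiction.
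\end{proof}

Correctness now follows by counting all the wrong results at once.

\begin{theorem}\label{thm:correct}
Under~\eqref{eq:avg} and~\eqref{eq:const}, in algorithm \daks{} every processor in
$L_T\supseteq P-F$ has the correct results of all $n$ tasks by the end of round $T$,
\whp{}.
\end{theorem}

\begin{proof}
For a task $x$, let $Y_x$ be the number of slots $(j,s)\in S$ with $\tau(j,s)=x$ and
$\eta(j,s)=1$. The set $S$ is fixed, so $Y_x$ is a sum of independent $0/1$ variables.
By \eqref{eq:avg}, \eqref{eq:T}, and $1\le\zeta^2k$,
\[
\E[Y_x]=\frac1n\sum_{s=1}^T\sum_{j\in L_s}p_j
\le\Big(\frac12-\zeta\Big)\frac{|S|}n
\le(1-2\zeta)(1+\zeta+\zeta^2)\frac k2\le(1-\zeta)\frac k2 .
\]
Lemma~\ref{lem:chernoff}(i), with $\mu=(1-\zeta)k/2\ge k/4$ and $\delta=\zeta$, gives
\begin{equation}\label{eq:wrong}
\Prob[Y_x\ge k/2]\le e^{-\zeta^2k/12}\le n^{-4}.
\end{equation}
So \whp{} $Y_x<k/2$ for all $x$, and by Lemma~\ref{lem:enlightened} every $i\in L_T$
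takes its votes by round $T$. Each triple $\langle v,j,s\rangle$ that $i$ uses comes
from a slot of $S$: we have $s\le T$, and $j\in L_s$ because either $j=i$ or $j$ sent
the triple after round $s$. Thus the vote on task $x$ uses at least $k$ triples, of
which fewer than $k/2$ are wrong. The correct value has a strict majority.
\end{proof}

Next we add up the costs.

\begin{theorem}\label{thm:cost}
Under~\eqref{eq:const}, algorithm \daks{} terminates in $O(\frac nm\log n)$ rounds,
with work and message complexity $O(n\log n)$, \whp{}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:enlightened} there are no live workers after round $T$. So workers
execute at most $|S|$ complete rounds in total, and at most $n$ rounds that are
interrupted by a crash. Each of these $O(n\log n)$ rounds produces at most one
\share{} message. By Lemma~\ref{lem:profess}(b), enlightened processors execute
$O(\log n)$ rounds each and send $O(n\log n)$ messages in total. This bounds work and
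messages. The number of rounds is at most $T+O(\log n)$, which is
$O(\frac nm\log n)$ by~\eqref{eq:T}.
\end{proof}

\subsection{\texorpdfstring{Failure Models \M{fp} and \M{pl}}{The Two Failure Models}}
\label{sec:models}

We can now state the main result for all $t\ge n$.

\begin{theorem}\label{thm:main}
Let an oblivious adversary satisfy~\eqref{eq:avg} and leave $m\ge1$ processors
uncrashed, where $p_i$ is the probability that processor $i$ errs on a chunk. Let
$\cH$ and $\cK$ satisfy~\eqref{eq:const}. Then \whp{}, in algorithm \dakst{}, every
processor in $P-F$ halts with the correct results of all $t\ge n$ tasks, the time is
$O(\frac tm\log n)$, the work is $O(t\log n)$, and the message complexity is
$O(n\log n)$. In particular, the time is $O(\frac t{n^\varepsilon}\log n)$ in model
\M{fp}, and $O(t/\log^{c-1}n)=O(t)$ in model \M{pl}.
\end{theorem}

\begin{proof}
Apply Theorems~\ref{thm:correct} and~\ref{thm:cost} to the $n$ chunks. Each round now
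takes $O(t/n)$ steps. This multiplies time and work by $O(t/n)$ and adds no messages.
The last sentence follows by substituting the lower bounds on $m$.
\end{proof}

Since $\log n=O(n^\varepsilon)$ for every $\varepsilon>0$, Theorem~\ref{thm:main}
contains Theorems~3 and~6 of~\cite{DKRS}.

\subsection{Finalizing Parameters and Conventions}\label{sec:conventions}

The proof is now complete. By~\eqref{eq:const}, the values $\cH=32$ and
$\cK=54/\zeta^2$ serve for both models, so the processors need no knowledge of $m$,
$\varepsilon$, or $c$. Two details of the description in~\cite{DKRS} admit a second
reading, and we record what happens under each.

\p{Repeated destinations.}
Suppose that a multicast sends only one message to a processor that is drawn several
times. Theorem~\ref{thm:main} still holds, and only Lemma~\ref{lem:profess} needs to
be checked. The proof of~(a) applies to the list of draws, since merging can only
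lower the number of messages a processor receives, and never lowers it to zero.

For~(b), list at most the first $n$ draws of each multicast. The length of this list
bounds the number of \profess{} messages. Extend the list as before and cut it into
blocks of $n$ entries. The blocks contain a given processor independently, each with
probability at least $\frac12$. By Lemma~\ref{lem:chernoff}(ii), \whp{} every
processor occurs in at least $2\cH\lambda$ of the first $8\cH\lambda$ blocks. A
multicast meets at most two blocks, so all live processors halt once $8\cH n\lambda$
draws have been listed. As before, a multicast contributes at most $\lambda$ more
entries than all earlier multicasts of its sender, so $O(n\lambda)$ draws are listed
in total. A completed multicast with $\ell\ge\lambda$ contributes $n$ entries, so each
processor makes $O(\lambda)$ multicasts.

\p{Errors inside a chunk.}
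Suppose that $p_i$ is the error probability for each individual task of a chunk, and
that votes are taken task by task. Only Theorem~\ref{thm:correct} involves the
computed values, and there we now apply~\eqref{eq:wrong} to $t$ tasks. If $t\le n^a$
for a constant $a\ge1$, then $\cK\ge54a/\zeta^2$ gives $te^{-\zeta^2k/12}\le n^{-3}$,
and all conclusions of Theorem~\ref{thm:main} hold.

Under this reading, no analysis can avoid a restriction on $t$. Let all $p_i=\frac14$,
with independent errors on individual tasks. Condition on all destinations and all
choices of chunks; these determine which executions enter each vote. A fixed survivor
\whp{} uses only slots of $S$, so for some chunk it uses at most $|S|/n=O(\log n)$
executions. Each task of that chunk, independently, has only wrong values in its vote
with probability at least $n^{-O(1)}$. If $t$ grows faster than every polynomial in
$n$, some result is therefore wrong with probability tending to~$1$.

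\section{Conclusion}\label{conclusion}

We gave a single proof of the two main theorems of~\cite{DKRS}. In their model it
yields work $O(t\log n)$ and $O(n\log n)$ messages for every oblivious crash schedule
that satisfies~\eqref{eq:avg} and spares at least one processor. The number of
survivors enters only when slots are converted into rounds in~\eqref{eq:T}. The
resulting time bound $O(\frac{t}{n-|F|}\log n)$ depends on the actual number of
crashes, which is the kind of bound proposed as future work in~\cite{DKRS}. The
argument relies on the sets $L_r$ being fixed in advance, and we make no claim about
adaptive adversaries.

\end{document}
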